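# Bahadur efficiency of high-dimensional mean tests and covariance estimation from below

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a $p$-dimensional normal mean can be tested, from $O(p)$ observations, as efficiently as if the covariance matrix $\Sigma$ were known. The covariance model may be any class with eigenvalues bounded away from $0$ and $\infty$ that is closed under linear shrinkage towards the identity. Efficiency means attaining the Bahadur exponent of the chi-square test at some fixed Mahalanobis distance, uniformly over the class and over all directions of the mean. Allowing a constant factor in the sample size, we prove that an efficient test exists if and only if there is an estimator $L$ with $L\preceq\Sigma$ and $\operatorname{tr}(\Sigma-L)=o(p)$, with probability tending to one uniformly over the class. A Hotelling-type test is then efficient at all small distances and also has the known-covariance local power. Consistency in normalized Stein loss is necessary but not sufficient, and consistency in operator norm is sufficient but not necessary. For matrices with at most $k$ nonzero off-diagonal entries per row, efficiency is attainable exactly when $k=o(\sqrt p)$.

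## 1 Introduction

Consider independent $N_p(\mu,\Sigma)$ vectors $X_1,\dots,X_n$ with sample mean $\bar X$, and the problem
$$H_0:\mu=0\quad\text{versus}\quad H_1:\mu\neq0. \tag{1.1}$$
For known $\Sigma$, the test based on $n\bar X^\top\Sigma^{-1}\bar X$ is maximin at every Mahalanobis distance. For fixed $p$, replacing $\Sigma$ by the sample covariance matrix costs no local power. Bai and Saranadasa [2] showed that it does cost power when $p$ is proportional to $n$.

Many other matrices have since been substituted for $\Sigma$. Chen et al. [6] and Li et al. [14] use ridge estimators, and Feng et al. [9] use block diagonal ones. Tsai and Tsai [18] build their decomposite $T^2$-test on the nonlinear shrinkage estimator of Ledoit and Wolf [12]. Robinson and Latimer [16] optimize power over eigenvalue shrinkage rules.

Fewer results concern all tests. Blanchard and Fermanian [4] find Euclidean separation rates up to constants. Wang [21] attains the known-covariance local power when $p\gg n$, a few components dominate, and the shift is orthogonal to them.

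In Remarks 1–3 of [18], a test is regarded as optimal when it matches the chi-square test. It is argued there that optimality is a matter of estimating $\Sigma$ consistently. This leaves two questions open. Must every optimal test, Hotelling-type or not, contain an estimator of $\Sigma$? If so, which of the inequivalent notions of consistency is the right one?

We answer both questions for bounded models closed under linear shrinkage, with efficiency measured by the Bahadur exponent [1]. The right notion is one-sided: $\Sigma$ must be estimable from below in the Loewner order. The main work is to construct such an estimator from an arbitrary efficient test. We know of no earlier necessary and sufficient condition for general covariance models that covers every direction of $\mu$.

Section 2 gives the assumptions and definitions. Section 3 states and proves the characterization. Section 4 applies it to orthogonally invariant and sparse models, and Section 5 concludes.

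## 2 The one-sided estimators

Write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $P_V$ for the orthogonal projection on a subspace $V$. Let $\mathcal P_\kappa=\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq\kappa I\}$. All limits are as $p\to\infty$. The model is a sequence of nonempty classes $\mathcal C=\mathcal C_p$, and we use three assumptions.

**A1.** The observations are normal, and all sample sizes are $O(p)$.

**A2.** $\mathcal C\subset\mathcal P_\kappa$ for a fixed $\kappa>1$.

**A3.** If $\Sigma\in\mathcal C$ and $0\le t\le1$, then $\Sigma_t=(1-t)I+t\Sigma\in\mathcal C$.

Assumption A3 is closure under linear shrinkage in the sense of [11], with target $I$. It holds for sparse, banded, Toeplitz, block diagonal and factor models within $\mathcal P_\kappa$. It also holds for every convex class containing $I$.

An orthogonal transformation of the sample gives $z=\sqrt n\bar X\sim N(\theta,\Sigma)$, where $\theta=\sqrt n\mu$, and an independent matrix $Y$ with $m=n-1$ independent $N(0,\Sigma)$ rows. By sufficiency, a test may be written $\varphi(z,Y)$, depending on $Y$ only through $Y^\top Y$. Estimators are functions of such centred rows. A *fresh* sample covariance matrix is $Y_0^\top Y_0/N$, where $Y_0$ consists of $N$ rows not used before.

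Put $J(s)=\{s-\log(1+s)\}/2$. A sequence of tests is **efficient at $s>0$** if
$$\sup_{\Sigma\in\mathcal C}E_{0,\Sigma}\,\varphi\le e^{-pJ(s)+o(p)},\qquad \inf_{\Sigma\in\mathcal C}\ \inf_{\theta^\top\Sigma^{-1}\theta\ge sp}E_{\theta,\Sigma}\,\varphi\to1. \tag{2.1}$$
When $n$ is proportional to $p$, these alternatives lie at a fixed Mahalanobis distance. For known $\Sigma$ the chi-square test satisfies (2.1). No test has a larger exponent, as one sees by drawing $\theta\sim N(0,s_p\Sigma)$ and applying F1 below. Here and later,
$$s_p=s+p^{-1/4}.$$

In the following definitions, estimators are symmetric matrices and $\varepsilon_p$ is some sequence tending to zero.

* $\hat\Sigma$ is **consistent** if $\inf_{\mathcal C}P(\|\hat\Sigma-\Sigma\|_F^2\le\varepsilon_pp)\to1$. For estimators in $\mathcal P_\kappa$, this is consistency in Stein loss divided by $p$.
* $L$, not necessarily positive definite, is a **consistent lower bound** if
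$$\inf_{\Sigma\in\mathcal C}P\{L\preceq\Sigma,\ \operatorname{tr}(\Sigma-L)\le\varepsilon_pp\}\to1. \tag{2.2}$$
* $\hat\Sigma$ is **conservative** if, for some constant $K$,
$$\inf_{\Sigma\in\mathcal C}\inf_{|x|=1}P\{\|\hat\Sigma\|\le K,\ \|\hat\Sigma-\Sigma\|_F^2\le\varepsilon_pp,\ x^\top(\hat\Sigma-\Sigma)x\le\varepsilon_p\}\to1. \tag{2.3}$$

Condition (2.2) concerns all directions at once, whereas (2.3) concerns one nonrandom direction at a time.

We use the following standard facts. Below, $g$ is a standard normal vector and $P\psi=\int\psi\,dP$. Fact F1 is the data processing inequality. For F2–F4 see [13] and [19], and for F5 see [20, Chapters 20–21].

**F1.** If $0\le\psi\le1$, then $\mathrm{KL}(P\|Q)\ge P\psi\,\log(1/Q\psi)-\log2$.

**F2.** For 1-Lipschitz $f$, $P(|f(g)-Ef(g)|\ge r)\le2e^{-r^2/2}$. For measurable $A$, $P(g\in A)\,P(\operatorname{dist}(g,A)\ge r)\le e^{-r^2/4}$. The singular values of an $N\times p$ standard normal matrix lie within $\sqrt p+r$ of $\sqrt N$ with probability at least $1-2e^{-r^2/2}$.

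**F3.** If $S$ is based on $N$ rows, $\Sigma\in\mathcal P_\kappa$, and $B$ is nonrandom, then
$$P\{|\operatorname{tr}B(S-\Sigma)|\ge r\}\le2\exp\{-c_\kappa N\min(r^2/\|B\|_F^2,\ r/\|B\|)\}.$$

**F4 (Sudakov).** If $u_1,\dots,u_M$ are pairwise at least $\rho$ apart, then $E\max_i g^\top u_i\ge c\rho\sqrt{\log M}$.

**F5 (logarithmic Sobolev and HWI inequalities).** Let $\gamma=N(0,\sigma^2I)$ and $\mathcal I(P)=\int|\nabla\log(dP/d\gamma)|^2dP$. For finite normal mixtures $P$ and $Q$, with $W_2$ the quadratic Wasserstein distance,
$$\mathrm{KL}(P\|\gamma)\le\tfrac12\sigma^2\mathcal I(P),\qquad \mathrm{KL}(P\|\gamma)\le \mathrm{KL}(Q\|\gamma)+W_2(P,Q)\sqrt{\mathcal I(P)}.$$

Constants $c,C$ do not depend on $p$, and $\mathrm{MI}$ denotes mutual information. The selections made below can be taken from countable dense sets, after arbitrarily small changes of constants, and are then measurable.

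## 3 Main results

### 3.1 The characterization

**Theorem 1.** *Under A1–A3 the following statements are equivalent. Each is allowed its own sample size of order $O(p)$.*

*(a) For some $s>0$ there is a test that is efficient at $s$.*

*(b) There is a consistent lower bound for $\Sigma$.*

*(c) There is a conservative estimator of $\Sigma$.*

*(d) There are $s_0>0$ and an estimator $\hat\Omega\succeq0$ such that, for every $s\in(0,s_0]$, rejection for large values of*
$$T^2=n\bar X^\top\hat\Omega\bar X$$
*is efficient at $s$. Moreover, for each $\alpha\in(0,1)$ there is a data-driven critical value giving asymptotic size $\alpha$ uniformly on $\mathcal C$ and, for every $h>0$,*
$$\liminf_{p\to\infty}\ \inf_{\Sigma\in\mathcal C}\ \inf_{\theta^\top\Sigma^{-1}\theta\ge h\sqrt{2p}}P_{\theta,\Sigma}(\text{reject})\ge\Phi(h-z_\alpha), \tag{3.1}$$
*where $z_\alpha=\Phi^{-1}(1-\alpha)$.*

**Remark 1.** The right side of (3.1) is the limiting power of the chi-square test. If (a) holds with $n$ observations, the proof gives (b) with at most $2n+2p$. The implications (b) $\Rightarrow$ (c) $\Rightarrow$ (d) use at most $6p$ further observations and do not need A3.

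Clearly (d) implies (a). Section 3.2 proves (b) $\Rightarrow$ (c) $\Rightarrow$ (d), and Sections 3.3–3.5 prove (a) $\Rightarrow$ (b).

### 3.2 The efficient statistic $T^2$

*Proof of (b) $\Rightarrow$ (c).* Let $Q$ project on the span of the eigenvectors of $L$ with nonnegative eigenvalues. On the event in (2.2), $I-Q$ has rank at most $\kappa\varepsilon_pp$ and $0\preceq QLQ\preceq\kappa I$. With a fresh $S$ based on $p$ rows, put $\hat\Sigma=S+Q(L-S)Q$. Then
$$\hat\Sigma-\Sigma=-Q(\Sigma-L)Q+\{(S-\Sigma)-Q(S-\Sigma)Q\}.$$
The matrix $Q(\Sigma-L)Q$ is nonnegative definite, with norm at most $\kappa$ and trace $o(p)$. The matrix in braces has rank $o(p)$ and, by F2, bounded norm. By F3, applied conditionally on $L$, its quadratic form at a fixed unit vector is $O_P(p^{-1/2})$. This gives (2.3). $\square$

*Proof of (c) $\Rightarrow$ (d).* We may assume $\varepsilon_p\ge p^{-1/8}$. Let $\Sigma_0$ be the Frobenius projection of $\hat\Sigma$ on $\mathcal P_\kappa$, obtained by clipping eigenvalues. Let $A$ be the positive part of $\Sigma_0-\hat\Sigma$. Both $\|\Sigma_0-\Sigma\|_F$ and $\|A\|_F$ are at most $\|\hat\Sigma-\Sigma\|_F$.

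Take a fresh $S_1$ based on $2p$ rows, and fresh $S_2,S_3,S_4$ based on $p$ rows each. Put $B=(2S_1)^{-1}$ and
$$\hat\Omega=\Sigma_0^{-1}+BAB, \tag{3.2}$$
provided that
$$\|\hat\Sigma\|\le K,\quad \|A\|_F^2\le\varepsilon_pp,\quad\|B\|\le6\kappa,\quad \operatorname{tr}\{(\Sigma_0-S_2)(\Sigma_0-S_3)\}\le2\varepsilon_pp. \tag{3.3}$$
Otherwise put $\hat\Omega=0$. In all cases $0\preceq\hat\Omega\preceq K_1I$, where $K_1=\kappa+36\kappa^2(K+1)$. The term $BAB$ plays a role like that of the power enhancement component in [8].

*Consistency.* By F2, $\|S_2\|\le p^{1/4}$ except with probability $O(e^{-cp^{5/4}})$. Two applications of F3 then show that the trace in (3.3) is within $\varepsilon_pp$ of $\|\Sigma_0-\Sigma\|_F^2$, with an exceptional probability of the same form. Also $\|B\|\le6\kappa$ with probability tending to one, by F2. Thus (3.3) holds with probability tending to one. Moreover, except with probability $O(e^{-cp^{5/4}})$,
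$$\hat\Omega=0\quad\text{or}\quad\|\hat\Omega-\Sigma^{-1}\|_F^2\le C\varepsilon_pp. \tag{3.4}$$

*Noncentrality.* Fix $\theta\ne0$ and let $x=\Sigma^{-1}\theta$. By (2.3), with probability tending to one,
$$\theta^\top\Sigma_0^{-1}\theta\ge2x^\top\theta-x^\top\Sigma_0x\ge\theta^\top\Sigma^{-1}\theta-x^\top Ax-\varepsilon_p|x|^2.$$
The law of $\Sigma^{1/2}B\Sigma^{1/2}$ is orthogonally invariant. This matrix therefore maps a fixed unit vector $e$ to $\xi_1e+\xi_2\zeta$. Here $\xi_1\sim p/\chi^2_{p+1}$, $\xi_2=O_P(1)$, and $\zeta$ is uniform on the unit sphere of $e^\perp$, independently of $A$. Since $\operatorname{tr}A=o_P(p)$, taking $e$ proportional to $\Sigma^{-1/2}\theta$ gives $|A^{1/2}(B\theta-x)|=o_P(|\theta|)$. Hence, uniformly in $\theta$ and $\Sigma$,
$$\theta^\top\hat\Omega\theta\ge(1-o_P(1))\,\theta^\top\Sigma^{-1}\theta. \tag{3.5}$$

*Power.* Given $\hat\Omega$, the variable $(z-\theta)^\top\hat\Omega(z-\theta)$ is a sum of independent chi-squares with bounded weights. Its variance is $2p(1+o_P(1))$. Consequently
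$$T^2=\operatorname{tr}\hat\Omega\Sigma+\sqrt{2p}\,Z_p+\theta^\top\hat\Omega\theta+O_P(|\theta|),\qquad Z_p\Rightarrow N(0,1).$$
By F3, $\operatorname{tr}\hat\Omega(S_4-\Sigma)=O_P(1)$. The critical value $\operatorname{tr}\hat\Omega S_4+z_\alpha\sqrt{2p}$ thus gives asymptotic size $\alpha$ and (3.1).

Since $\operatorname{tr}\hat\Omega\Sigma=p+o_P(p)$, the region $T^2\ge(1+s-\varepsilon'_p)p$ meets the power requirement in (2.1) if $\varepsilon_p'\to0$ slowly enough.

*Exponent of the size.* Let $s\le s_0=1/(2\kappa K_1)$ and $\beta=s/(1+s)$. There is no rejection when $\hat\Omega=0$. In the other case of (3.4), the conditional null probability of the region is at most
$$e^{-\beta(1+s-\varepsilon_p')p/2}\det(I-\beta\Sigma^{1/2}\hat\Omega\Sigma^{1/2})^{-1/2}=e^{-pJ(s)+o(p)}.$$
The exceptional probability in (3.4) is negligible on this scale. $\square$

### 3.3 The consistent estimator contained in an efficient test

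We first show that a single critical region cannot be efficient for too many covariance matrices. For $\psi:\mathbb R^p\to[0,1]$, let
$$\mathcal L_\delta(\psi)=\{\Sigma\in\mathcal P_\kappa:\ N(0,\Sigma)\psi\le e^{-p(J(s)-\delta)},\ \ N(0,(1+s_p)\Sigma)\psi\ge\tfrac12\}.$$

**Lemma 1.** *Given $s,\eta,\lambda>0$, there is $\delta>0$ such that, for all large $p$ and all $\psi$, every subset of $\mathcal L_\delta(\psi)$ with pairwise Frobenius distances at least $\eta\sqrt p$ has at most $e^{\lambda p^2}$ elements.*

*Proof.* Suppose there is a larger such subset, and give $\Sigma$ the uniform prior on it. Let $X$ have $k=2\ell$ independent $N(0,\Sigma)$ rows, where $\ell=\lfloor ap\rfloor$, and let $f$ be its marginal density. Draw $\Sigma^{(1)},\dots,\Sigma^{(M)}$ independently from the posterior, with $M=\lceil e^{bp}\rceil$. Put $G_i=X(\Sigma^{(i)})^{-1}X^\top/p$. The small constants $a$ and $b$ are chosen in that order.

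*Step 1: the $G_i$ are separated.* The event $E_0=\{\|X\|^2\le9\kappa p\}$ has probability tending to one. On it, $\|G_i\|\le9\kappa^2$ and any two likelihoods have ratio at most $e^{Ckp}$. Take $a$ so small that $Ckp\le\lambda p^2/2$.

On $E_0$, the law of $(\Sigma^{(1)},\Sigma^{(2)},X)$ is then at most $e^{\lambda p^2/2}$ times the following law: the two matrices are independent and uniform, and $X$ is drawn from the first. Under this law they coincide with probability at most $e^{-\lambda p^2}$.

If they differ, then $p(G_1-G_2)=ZBZ^\top$, where $Z$ is standard normal, $\|B\|\le\kappa^2$ and $\|B\|_F\ge\eta\sqrt p/\kappa^3$. So $B$ has at least $c_1p$ eigenvalues of modulus at least $c_1$, for some $c_1=c_1(\eta,\kappa)>0$. Require also $3a\le c_1$.

Split $Z$ into blocks $Z_1,Z_2$ of $\ell$ rows. Conditioning on $Z_2$ shows that $Z_1BZ_2^\top$ has density at most
$$(2\pi)^{-\ell^2/2}E\det(Z_2B^2Z_2^\top)^{-\ell/2}\le(2\pi c_1^2\ell)^{-\ell^2/2}.$$
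Here we used that $Z_2B^2Z_2^\top/c_1^2$ dominates a standard Wishart matrix with $3\ell$ degrees of freedom. The determinant of the latter is a product of $\ell$ independent $\chi^2_\nu$ variables with $\nu>2\ell$, and $E(\chi^2_\nu)^{-\ell/2}\le\ell^{-\ell/2}$.

A ball of radius $r$ in $\mathbb R^{\ell^2}$ has volume at most $(2\pi er^2/\ell^2)^{\ell^2/2}$. Therefore
$$P(\|ZBZ^\top\|_F\le\rho p^{3/2})\le\{e\rho^2p^3/(c_1^2\ell^3)\}^{\ell^2/2}\le e^{-\lambda p^2}$$
for a small $\rho>0$ that does not depend on $b$. Return to the original law and take a union bound. With probability tending to one, $\|G_i-G_j\|_F\ge\rho\sqrt p$ for all $i\ne j$.

*Step 2: some $G_i$ has a small corner entry.* We claim that there is $c_2>0$ such that, for every sufficiently small $b$,
$$P\{\min_i(G_i)_{11}\le1-c_2\sqrt b\}\to1. \tag{3.6}$$
This is a one-sided form of Sudakov minoration for chaos; compare [17]. By left orthogonal invariance of $X$, the entries $(G_i)_{11}$ have the same joint law as $g^\top G_ig/|g|^2$, with $g\in\mathbb R^k$ independent of the $G_i$.

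Put $Q_i(g)=g^\top G_ig-\operatorname{tr}G_i$, and write $g=\sqrt{1-u^2}\,g_0+ug_1$ with independent standard normal $g_0,g_1$. Then
$$Q_i(g)=(1-u^2)Q_i(g_0)+2u\sqrt{1-u^2}\,g_0^\top G_ig_1+u^2Q_i(g_1).$$
For small $b$, the following hold with probability tending to one.

* At least $M/2$ indices satisfy $|\operatorname{tr}G_i-k|+|Q_i(g_0)|\le p^{3/4}$. This follows from the Chebyshev and Markov inequalities, since $p\operatorname{tr}G_i\sim\chi^2_{kp}$.
* The vectors $G_ig_0$ are pairwise at least $\rho\sqrt p/2$ apart, by Step 1 and F2.
* $\max_iQ_i(g_1)\le C\sqrt b\,p$, by F3 with $N=1$.

Apply F4 and F2 to $g_1$. With probability tending to one, one of the indices in the first item has $g_0^\top G_ig_1\le-c\rho\sqrt b\,p$. For this index, and a small $u$ independent of $b$, we get $g^\top G_ig\le k-c\sqrt b\,p$. Since $|g|^2=k+o_P(p)$, (3.6) follows.

*Step 3: the size is too large.* Let $x_1$ be the first row of $X$. Let $\tilde X$ be $X$ with that row replaced by $\tilde x_1=\sqrt{1+s_p}\,x_1$. Then
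$$\frac{f(\tilde X)}{f(X)}=E\Big[\frac1M\sum_ie^{-s_pp(G_i)_{11}/2}\,\Big|\,X\Big].$$
A change of variables, the bound $E\psi(\tilde x_1)\ge1/2$, and (3.6) give
$$e^{-p(J(s)-\delta)}\ge E\psi(x_1)=(1+s_p)^{p/2}E\Big[\psi(\tilde x_1)\frac{f(\tilde X)}{f(X)}\Big]\ge e^{p\{-J(s)-b+sc_2\sqrt b/2\}+o(p)}.$$
This is impossible when $\delta=b$ is small. $\square$

**Theorem 2.** *Under A1 and A2, if some test is efficient at some $s>0$, then there is a consistent estimator $\Sigma_0\in\mathcal P_\kappa$ based on $m+p$ rows.*

*Proof.* Fix $\eta\in(0,1)$ and a small $\lambda$, and take $\delta$ from Lemma 1. If $\theta\sim N(0,s_p\Sigma)$, then $\theta^\top\Sigma^{-1}\theta\ge sp$ with probability tending to one. By (2.1) and Markov's inequality, $\Sigma\in\mathcal L_\delta(\varphi(\cdot,Y))$ with probability tending to one, uniformly on $\mathcal C$.

Take a maximal $\eta\sqrt p$-separated subset of this set. On the event just described, it contains some $\Sigma'$ within $\eta\sqrt p$ of $\Sigma$. Let $\Sigma_0$ be its element nearest to a fresh $S$ based on $p$ rows, and put $\Sigma_0=I$ if it is empty. Then
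$$\|\Sigma_0-\Sigma\|_F^2\le\eta^2p+2\operatorname{tr}\{(\Sigma_0-\Sigma')(S-\Sigma)\}.$$
By F3 and Lemma 1, the trace exceeds $\eta^2p$ with probability at most $2e^{(\lambda-c\eta^4)p^2}$. This tends to zero for small $\lambda$. Now let $\eta\to0$ slowly. $\square$

By rounding, we may assume that $\Sigma_0$ takes finitely many values for each $p$.

### 3.4 The directions in which the variance is overestimated

A consistent $\Sigma_0$ may still overestimate the variance in a few directions. An efficient test must be especially sensitive to shifts in those directions. The next lemma shows that the directions of special sensitivity are covered by few spherical caps. The square root in its conclusion is essential later.

**Lemma 2.** *Given $s>0$ and $\kappa_1\ge1$, there is $c_0>0$ with the following property. For $d\in(0,1]$ and $b>0$ there is $\tau\in(0,\sqrt s/2)$ such that the statement below holds, with $s'=s-\tau^2(1+d)$, for every sequence $\delta_p\to0$.*

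*For $\psi:\mathbb R^p\to[0,1]$, let $\mathcal U(\psi)$ be the set of unit vectors $v$ for which some $\Sigma_v\in\mathcal P_{\kappa_1}$ satisfies*
$$\|\Sigma_v-I\|_F^2\le\delta_pp,\quad N(0,\Sigma_v)\psi\le e^{-p(J(s)-\delta_p)},\quad N(\tau\sqrt p\,v,(1+s')\Sigma_v)\psi\ge1-\delta_p.$$
*For all large $p$ and all $\psi$, there is a set $\mathcal T$ of at most $e^{bp}$ unit vectors such that $\max_{w\in\mathcal T}w^\top v\ge c_0\sqrt d$ for every $v\in\mathcal U(\psi)$.*

*Proof.* Define $a=2c_0\sqrt d$ by $a^2=dJ'(s/2)/(4\kappa_1+2)$. Choose $\tau\in(0,\sqrt s/2)$ with $\tau^2\le ba^2$, so that $s'\ge s/2$.

We claim that, for large $p$, every finitely supported law $\nu$ on $\mathcal U(\psi)$ gives mass more than $e^{-bp/2}$ to some cap $\{v:w^\top v>a\}$ with $|w|=1$.

Suppose this fails along a subsequence. With $v\sim\nu$ and $\sigma^2=1+s'$, put
$$P_0=E\,N(0,\Sigma_v),\quad P_1=E\,N(\tau\sqrt p\,v,\sigma^2\Sigma_v),\quad Q=E\,N(\tau\sqrt p\,v,\sigma^2I),\quad\gamma=N(0,\sigma^2I).$$
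By F1,
$$pJ(s)-o(p)\le\mathrm{KL}(P_1\|P_0)=\mathrm{KL}(P_1\|\gamma)+P_1\log(d\gamma/dP_0). \tag{3.7}$$

*The last term of (3.7).* Let $\bar\Omega=E\Sigma_v^{-1}$. By Jensen's inequality, the density $f_0$ of $P_0$ satisfies
$$-\log f_0(z)\le\tfrac p2\log2\pi+\tfrac12z^\top\bar\Omega z+o(p).$$
Since $\|\bar\Omega-I\|_F^2=o(p)$, we have $\bar\Omega\preceq(1+o(1))I+\kappa_1P_V$ for a subspace $V$ of dimension $o(p)$. The unit sphere of $V$ has a $\frac12$-net of size $e^{o(p)}$. The assumed bound on caps therefore gives $\nu(|P_Vv|>2a)\to0$.

Thus $Ev^\top\bar\Omega v\le1+4\kappa_1a^2+o(1)$. Using $J'(s')=(1-\sigma^{-2})/2$, we obtain
$$P_1\log(d\gamma/dP_0)\le p\{J(s')+\tau^2J'(s')+2\kappa_1\tau^2a^2\}+o(p). \tag{3.8}$$

*The term $\mathrm{KL}(P_1\|\gamma)$.* We use Wasserstein continuity of entropy, an idea from [15]. The natural coupling gives $W_2(P_1,Q)^2=o(p)$, and convexity of Fisher information gives $\mathcal I(P_1)=O(p)$. Let $y=\tau\sqrt p\,v+\sigma g$ and $\hat v=E(v\mid y)$. Then $\nabla\log(dQ/d\gamma)=\tau\sqrt p\,\hat v/\sigma^2$, and F5 yields
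$$\mathrm{KL}(P_1\|\gamma)\le\tfrac12\tau^2p\,E|\hat v|^2+o(p).$$

Let $w(y)$ be a unit vector in the direction of $\hat v$. Jensen's inequality gives $E|\hat v|^2\le a^2+P\{w(y)^\top v>a\}$. If $v$ and $y$ were independent, the last event would have probability at most $e^{-bp/2}$. Since $\mathrm{MI}(v;y)\le\tau^2p/2$, F1 bounds its actual probability by $\tau^2/b+o(1)\le a^2+o(1)$. Hence
$$\mathrm{KL}(P_1\|\gamma)\le\tau^2a^2p+o(p). \tag{3.9}$$

By convexity, $J(s)\ge J(s')+\tau^2(1+d)J'(s')$. Together with (3.7)–(3.9), this gives $dJ'(s/2)\le(2\kappa_1+1)a^2$, contrary to the choice of $a$. The claim follows.

Finally, take an $a/2$-net in $\mathcal U(\psi)$ with at most $(1+4/a)^p$ points. Apply the claim repeatedly to the uniform law on the points not yet covered. After $O(pe^{bp/2})$ steps, every point of the net lies in one of the chosen caps. Let $\mathcal T$ consist of their centres. $\square$

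The test is guaranteed to work only in directions chosen independently of the data. Assumption A3 lets us pass to all directions at once. Fix $\eta\in(0,1)$, a sequence $\varepsilon_p\to0$, and a nonrandom $\Sigma_0\in\mathcal P_\kappa$. Put $D=\Sigma_0-\Sigma$, and call a unit vector $x$ *deficient* if $x^\top Dx\ge\eta$.

**Lemma 3.** *Assume A1–A3 and statement (a). There is $a_*=a_*(s,\kappa,\eta)\in(0,1)$ such that, for every $b_*>0$, one can compute from $\Sigma_0$ and $m$ rows a set $H$ of at most $e^{b_*p}$ points of the unit ball for which*
$$\max_{w\in H}w^\top x\ge a_*\quad\text{for all deficient }x \tag{3.10}$$
*with probability tending to one. The convergence is uniform in $\Sigma_0$ and in $\Sigma\in\mathcal C$ with $\|D\|_F^2\le\varepsilon_pp$.*

*Proof.* We run the test at $\Sigma_t$ for a small $t\le1/2$. Lemma 2 then produces a signal of order $\sqrt t$, while the dependence on the original data is only of order $t$.

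*Step 1: one direction.* Let $Y$ have $m$ rows from $N(0,\Sigma_t)$. Put
$$\Gamma=(1-t)I+t\Sigma_0,\qquad\tilde\Sigma=\Gamma^{-1/2}\Sigma_t\Gamma^{-1/2},\qquad\psi_Y(y)=\varphi(\Gamma^{1/2}y,Y).$$
For deficient $x$, let $v=\Gamma^{1/2}x/|\Gamma^{1/2}x|$. Then $v^\top\tilde\Sigma v\le1-t\eta/\kappa$. Hence $v^\top\tilde\Sigma^{-1}v\ge1+2d$, where $d=t\eta/(2\kappa)$.

Apply Lemma 2 with $\kappa_1=\kappa^2$, this $d$, and a small $b$ to be chosen. If $\tilde\theta\sim N(\tau\sqrt p\,v,s'\tilde\Sigma)$, then
$$\tilde\theta^\top\tilde\Sigma^{-1}\tilde\theta\ge(s+\tau^2d)p-O_P(\sqrt p).$$
Since $\Sigma_t\in\mathcal C$, (2.1) and Markov's inequality give $P\{v\in\mathcal U(\psi_Y)\}\ge1/2$ for large $p$. The sequence $\delta_p$ can be chosen independently of $\Sigma_0$, $\Sigma$ and $x$.

Multiply the set supplied by Lemma 2 by $\Gamma^{1/2}/\sqrt\kappa$, and adjoin $0$. This gives a set $\mathcal T(Y)$ of at most $e^{2bp}$ points of the unit ball, depending on $Y$ only through $Y^\top Y$. Let $w_x(Y)$ maximize $w^\top x$ over $\mathcal T(Y)$, with ties broken lexicographically. Put $\bar w_x=Ew_x(Y)$. Then
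$$\bar w_x^\top x\ge c_0\sqrt d/(2\kappa)=c_3\sqrt{t\eta},\qquad c_3=c_3(s,\kappa). \tag{3.11}$$
Fix $t$ so small that $a_*:=c_3\sqrt{t\eta}/2$ satisfies $5\kappa^2t\le a_*<1$.

We have $E\sup_xg^\top\bar w_x\le E\max_{w\in\mathcal T(Y)}g^\top w\le2\sqrt{bp}$. By F4, the nonrandom set $\{\bar w_x:x\text{ deficient}\}$ therefore contains a $t$-net $\mathcal W$ of size at most $e^{Cbp/t^2}$.

*Step 2: averaging.* Let $X$ consist of the $m$ observed $N(0,\Sigma)$ rows. For $j\le q=\lceil t^{-2}\rceil$, put
$$Y_j=\sqrt t\,X+\sqrt{1-t}\,Z_j,$$
where the $Z_j$ are independent standard normal matrices. Each $Y_j$ has the law of $Y$.

In an eigenbasis of $\Sigma$, corresponding entries of $X$ and $Y_1$ form independent normal pairs with squared correlations at most $\kappa^2t$. The function $w_x-\bar w_x$ is centred and even, so its Hermite expansion starts in degree two. Conditional expectation given $X$ multiplies each Hermite coefficient by the corresponding product of correlations. Hence
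$$E|E(w_x(Y_1)\mid X)-\bar w_x|^2\le\kappa^4t^2,\qquad E\Big|\frac1q\sum_jw_x(Y_j)-\bar w_x\Big|^2\le2\kappa^4t^2.$$
The Minkowski average $\mathcal A=q^{-1}\sum_j\mathcal T(Y_j)$ has at most $e^{2qbp}$ points. Put $r=2\kappa^2t$ and
$$\pi_X(u)=P\{\operatorname{dist}(u,\mathcal A)\le r\mid X\}.$$
This function does not involve $\Sigma$. By Markov's inequality, $E\pi_X(\bar w_x)\ge1/2$.

*Step 3: all directions.* The set $\{X':\pi_{X'}(\bar w_x)\ge1/4\}$ has probability at least $1/4$. Let $\beta>0$. By F2, except with probability $4e^{-\beta p/4}$, some $X'$ in this set satisfies $\|X-X'\|_F^2\le\kappa\beta p$.

The conditional laws of $(Y_1,\dots,Y_q)$ given $X'$ and given $X$ then have divergence at most $q\kappa\beta p/2$. By F1,
$$\pi_X(\bar w_x)\ge\pi_0:=e^{-2q\kappa\beta p}/16.$$
If $Cb/t^2\le\beta/8$, this holds for all points of $\mathcal W$ with probability tending to one.

Among the points $u$ of the unit ball with $\pi_X(u)\ge\pi_0$, let $H$ be a maximal subset with pairwise distances exceeding $2r$. The balls of radius $r$ about its points are disjoint, so $H$ has at most $e^{2qbp}/\pi_0$ elements. This is at most $e^{b_*p}$ if we choose first $\beta$ and then $b$ small.

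On the event above, every $\bar w_x$ lies within $t+2r\le5\kappa^2t$ of $H$. Now (3.11) gives (3.10). $\square$

### 3.5 The construction of the lower bound

The set $H$ may span $\mathbb R^p$. We replace it by a small subspace, using an energy decrement argument of the kind used for weak regularity in [10].

**Lemma 4.** *Given $\eta,a_*\in(0,1)$, there is $b_*>0$ such that the following holds. Suppose that $\Sigma_0,\Sigma\in\mathcal P_\kappa$ and $\|D\|_F^2\le\varepsilon_pp$. Suppose that a nonrandom set $H$ of at most $e^{b_*p}$ points of the unit ball satisfies (3.10). From $\Sigma_0$, $H$ and $p$ rows one can compute a subspace $V$ such that, with probability tending to one uniformly,*
$$\dim V\le C\varepsilon_pp,\qquad x^\top Dx\le2\eta|x|^2\quad\text{for all }x\perp V.$$

*Proof.* Note that $\|D\|\le\kappa$. Put
$$a=a_*\sqrt{\eta/\kappa},\qquad c_4=\min\{a^2,(\eta/8\kappa)^2\},\qquad R=\lceil1/c_4\rceil+1.$$
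Let $\mathcal K_j$ consist of the vectors $a(w_1+\dots+w_i)$ with $0\le i\le j$ and $w_1,\dots,w_i\in H$. Starting from $V_0=\{0\}$, we perform rounds $j=0,\dots,R-1$.

In round $j$, take fresh $S',S''$ based on $\lfloor p/2R\rfloor$ rows each. Consider the vectors $r=P_{V_j^\perp}u$ with $u\in\mathcal K_j$ and $|r|\le2$. Mark $r$ if
$$r^\top(\Sigma_0-S')(\Sigma_0-S'')r\ge\eta^2/8.$$
The left side differs from $|Dr|^2$ by
$$\{(\Sigma_0-S')r\}^\top(\Sigma-S'')r+(Dr)^\top(\Sigma-S')r.$$
By F2 and F3, this difference exceeds $\eta^2/16$ in modulus with conditional probability $O(e^{-cp})$, where $c$ does not depend on $b_*$. For small $b_*$, a union bound shows that, with probability tending to one, in every round
$$|Dr|\ge\eta/2\ \Longrightarrow\ r\text{ is marked}\ \Longrightarrow\ |Dr|\ge\eta/4. \tag{3.12}$$

Let $U_j$ be a subspace of least dimension such that $|P_{U_j}r|\ge\eta/(8\kappa)$ for every marked $r$. If there is no such subspace, take $U_j=\{0\}$. Set $V_{j+1}=V_j+U_j$ and $V=V_R$.

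Assume (3.12). The span of the eigenvectors of $D$ with eigenvalues of modulus at least $\eta/16$ is then a candidate for each $U_j$. Hence $\dim V\le256R\varepsilon_pp/\eta^2$.

Suppose that a unit vector $x\perp V$ has $x^\top Dx>2\eta$. Put
$$\rho_j=\min_{u\in\mathcal K_j}|x-P_{V_j^\perp}u|^2\le1.$$
For a minimizer $u$, let $r=P_{V_j^\perp}u$ and $y=x-r$. Then $|r|\le2$ and $y\perp V_j$. There are two cases.

* If $|Dr|\ge\eta/2$, then $r$ is marked. Keeping the same $u$ gives $\rho_{j+1}\le\rho_j-|P_{V_{j+1}}r|^2\le\rho_j-c_4$.
* If $|Dr|<\eta/2$, then $y^\top Dy\ge x^\top Dx-2|Dr|\ge\eta$. So $y/|y|$ is deficient and $|y|^2\ge\eta/\kappa$. By (3.10), some $w\in H$ has $w^\top y\ge a$. Using $u+aw$ gives $\rho_{j+1}\le|y-aP_{V_j^\perp}w|^2\le\rho_j-c_4$.

Thus $\rho_R<0$, a contradiction. $\square$

*Proof of (a) $\Rightarrow$ (b).* Fix $\eta$. Take $a_*$ from Lemma 3, and then $b_*$ from Lemma 4. From three disjoint sets of rows, compute $\Sigma_0$ by Theorem 2, $H$ by Lemma 3, and $V$ by Lemma 4. Each result is applied conditionally on the earlier rows.

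With probability tending to one, every $x\in\mathbb R^p$ satisfies
$$x^\top Dx\le2\eta|P_{V^\perp}x|^2+2\kappa|P_Vx||P_{V^\perp}x|+\kappa|P_Vx|^2\le3\eta|x|^2+\frac{2\kappa^2}{\eta}|P_Vx|^2.$$
Therefore
$$L=\Sigma_0-3\eta I-\frac{2\kappa^2}\eta P_V$$
satisfies $L\preceq\Sigma$ and $\operatorname{tr}(\Sigma-L)\le3\eta p+o(p)$. Letting $\eta\to0$ slowly gives (2.2). This completes the proof of Theorem 1. $\square$

## 4 The comparison of covariance models

We say that efficiency is *attainable* if the statements of Theorem 1 hold. Statement (c) is usually the easiest to verify. Statement (b) can be refuted with the following lemma.

**Lemma 5.** *Let $(\Sigma,x)$ be random, with $\Sigma\in\mathcal C$. Let $x$ be uniform on the unit sphere, or on the normalized sign vectors, in $p$ or $p-1$ coordinates. Suppose that, for nonrandom $\sigma=\sigma_p$ and constants $\vartheta,C_1>0$, we have surely*
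$$\|\Sigma-\sigma I\|_F^2=o(p),\qquad\|\Sigma-\sigma I\|\le C_1\vartheta,\qquad x^\top(\sigma I-\Sigma)x\ge\vartheta.$$
*If a consistent lower bound can be computed from the sample $Y$, then $\mathrm{MI}(x;Y)\ge cp$ for large $p$, where $c>0$ depends only on $C_1$.*

*Proof.* Let $V$ be spanned by the eigenvectors of $L$ with eigenvalues below $\sigma-\vartheta/2$. On the event in (2.2),
$$\vartheta\dim V/2\le\sqrt p\,\|\Sigma-\sigma I\|_F+\operatorname{tr}(\Sigma-L)=o(p).$$
On that event, the form $\sigma I-\Sigma$ is at most $\vartheta/2$ at $P_{V^\perp}x$. Hence $|P_Vx|\ge1/(4C_1)$.

For a fixed $V$, a $\frac12$-net bounds the probability of this last inequality by $5^{\dim V}e^{-(p-1)/(128C_1^2)}$. Apply F1 to the joint law of $(x,Y)$ and the product of its marginals. $\square$

### 4.1 Orthogonally invariant models

The decomposite test [18] is designed for models with no information about the eigenvectors.

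**Corollary 1.** *Assume A1–A3, and let $\mathcal C$ be invariant under orthogonal conjugation. Efficiency is attainable if and only if*
$$\sup_{\Sigma\in\mathcal C}\{p^{-1}\operatorname{tr}\Sigma-\lambda_{\min}(\Sigma)\}\to0.$$

*Proof.* If the condition holds, take $L=(p^{-1}\operatorname{tr}S-\varepsilon_p)I$, with $S$ based on $p$ rows and $\varepsilon_p\to0$ slowly.

Conversely, assume that efficiency is attainable and that, along a subsequence, some member of $\mathcal C$ has gap at least $\Delta>0$. Let $\Sigma$ be a Haar-distributed rotation of this member, with eigenvalues $\gamma_i$ and mean eigenvalue $\sigma$. Let $S$ be based on $N$ rows, where $p\le N=O(p)$ is large enough for (b) and Theorem 2.

By Theorem 2, $E\|E(\Sigma\mid S)-\Sigma\|_F^2=o(p)$. By equivariance, $E(\Sigma\mid S)$ commutes with $S$. Since $\|S\|$ has bounded moments,
$$o(p)=E\|\Sigma S-S\Sigma\|_F^2=N^{-1}\sum_{i,j}\gamma_i\gamma_j(\gamma_i-\gamma_j)^2.$$
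Hence $\|\Sigma-\sigma I\|_F^2=o(p)$.

Now draw $Y$ from $\Sigma_t$, and let $x$ be the rotated eigenvector of the smallest eigenvalue. Lemma 5 applies with $\vartheta=t\Delta$ and $C_1=\kappa/\Delta$.

The reflection taking $x$ to another unit vector changes $\Sigma_t$ by a matrix of rank at most two and norm $O(t)$. By convexity of divergence, $\mathrm{MI}(x;Y)\le CNt^2$. For small $t$ this contradicts Lemma 5. $\square$

Thus $o(p)$ unknown positive spikes added to $I$ cost no efficiency, although even one such spike cannot be estimated consistently in operator norm from $O(p)$ observations. Under A3, a single negative spike of unknown direction makes efficiency unattainable.

### 4.2 Sparse models

**Corollary 2.** *Let $\mathcal C$ consist of all $\Sigma\in\mathcal P_\kappa$ with at most $k$ nonzero off-diagonal entries in each row. Under A1, efficiency is attainable if and only if $k=o(\sqrt p)$. A consistent estimator exists whenever $k=o(p)$.*

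The estimator below is entrywise thresholding [3], at a level close to the noise as in [7]. Operator norm estimation over such classes is studied in [5].

*Proof. Sufficiency.* Let $S$ be based on $p$ rows. Obtain $\hat\Sigma$ by soft thresholding its entries at $\tau/\sqrt p$, where $\tau\to\infty$ slowly. Using fourth moments for the zero entries,
$$E\|\hat\Sigma-\Sigma\|_F^2\le C(k+1)\tau^2+Cp/\tau^2.$$
This proves the last assertion.

Now let $(k+1)\tau=o(\sqrt p)$. Zero entries are estimated without bias, by symmetry. Hence $\|E\hat\Sigma-\Sigma\|\le(k+1)\tau/\sqrt p\to0$.

Write $S=\Sigma^{1/2}Z^\top Z\Sigma^{1/2}/p$, and replace $Z$ by its Frobenius projection on $\{\|Z\|\le3\sqrt p\}$. This changes $\hat\Sigma$ with exponentially small probability, and changes $E\hat\Sigma$ by $o(1)$ in norm. After the replacement, $x^\top\hat\Sigma x$ is a $6\kappa/\sqrt p$-Lipschitz function of $Z$ for each unit $x$. By F2, $x^\top(\hat\Sigma-\Sigma)x=o_P(1)$. A $\frac14$-net of the sphere also gives $\|\hat\Sigma\|\le K$ with probability tending to one. So $\hat\Sigma$ is conservative.

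*Necessity.* Suppose $k\ge\epsilon\sqrt p$ along a subsequence. Take $p=2d$; for odd $p$, append an independent coordinate. Put $k'=\epsilon\sqrt p/2$.

Let $B$ be a $d\times d$ matrix of independent Bernoulli$(k'/d)$ variables, conditioned to have all row and column sums in $[k'/2,2k']$. The conditioning event has probability tending to one. For independent uniform sign vectors $u,v$ and a small constant $t$, put
$$A=\frac t{k'}\operatorname{diag}(u)B\operatorname{diag}(v),\qquad\Sigma=\begin{pmatrix}I&A\\A^\top&I\end{pmatrix},\qquad x=\frac{1}{\sqrt p}\binom{u}{-v}.$$
Then $\Sigma\in\mathcal C$, and
$$\|\Sigma-I\|\le2t,\qquad\|\Sigma-I\|_F^2=O(\sqrt p),\qquad x^\top(I-\Sigma)x\ge t/2.$$
By Lemma 5, it suffices to show that $\mathrm{MI}(x;Y)\le Ct^2p+O(1)$ for $N=O(p)$ rows, with $C$ independent of $t$. We bound the divergence of the law of $Y$ given $(u,v)$ from the standard normal law.

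Write $Y=(Y_1,\ Y_1A+E_1+E_2)$. Here $Y_1$ is standard normal, and $E_1,E_2$ have independent rows with covariance matrices $I/2$ and $I/2-A^\top A$. Revealing $E_2$ can only increase the divergence. By the chain rule and convexity, $E_2$ contributes at most
$$CN\,E\|A^\top A\|_F^2\le CN(t/k')^4(d\,E\zeta^2+d^2E\xi^2)\le Ct^4p,$$
where $\zeta\sim\mathrm{Bin}(d,k'/d)$ and $\xi\sim\mathrm{Bin}(d,k'^2/d^2)$.

For $Y_1A+E_1$, use $\mathrm{KL}\le\log(1+\chi^2)$ given $Y_1$. Removing the conditioning on $B$ costs at most $\log4$ and makes the columns independent. Let $a,a'$ be independent copies of an unconditioned column of $A$. By Jensen's inequality in $Y_1$, the contribution is at most
$$\log4+d\log Ee^{2a^\top Y_1^\top Y_1a'}=\log4+d\log E\{(1-2a^\top a')^2-4|a|^2|a'|^2\}^{-N/2}.$$
Since $|a|^2\le2t^2/\epsilon^2$ is small, the last expectation is at most $E\exp(Ct^2\xi+Ct^4\zeta\zeta'/d)$. Here $\zeta,\zeta'$ are the support sizes of $a,a'$, and $\xi$ is the size of their common support.

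The mean of $\xi$ is bounded, and $\zeta\zeta'\le2k'^2+(\zeta-k')^2+(\zeta'-k')^2$. The Cauchy–Schwarz and Hoeffding inequalities therefore bound the expectation by $e^{Ct^2}$, as required. $\square$

**Remark 2.** Assumption A3 cannot be omitted from Theorem 1. Let $\mathcal C=\{I-vv^\top/2:|v|=1\}$, and let $N/p$ be a large constant. The bottom eigenvector $\hat v$ of $S$ has $(\hat v^\top v)^2\ge1/2$ with probability tending to one. By invariance about $v$, $\hat v^\top x=(\hat v^\top v)(v^\top x)+o_P(1)$ for a fixed unit $x$. So $I-\hat v\hat v^\top$ is conservative, and (a) holds.

A consistent lower bound, however, would give a subspace $V$ of dimension $o(p)$ with $|P_Vv|\to1$. For uniform $v$, F1 would then force $\mathrm{MI}(v;Y)/p\to\infty$, whereas $\mathrm{MI}(v;Y)=O(N)$.

**Remark 3.** The local property (3.1) alone does not imply (b). Consider the class
$$\Sigma=I-t\{vv^\top/4+p^{-1/8}(e_1v^\top+ve_1^\top)\},\qquad0\le t\le1,\quad v\perp e_1,\quad|v|=1.$$
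It satisfies A2 and A3 for large $p$. Statement (b) fails by Lemma 5, because $\mathrm{MI}(v;Y)\le CNt^2$.

Let $w=(S-I)e_1$, with $S$ based on $p$ rows. Then $w^\top z=-tp^{-1/8}v^\top\theta+O_P(1+|\theta|/\sqrt p)$. So $p^{3/8}(w^\top z)^2$ is $o_P(\sqrt p)$ under $H_0$. Under the alternatives in (3.1), it is at least $t(v^\top\theta)^2-o_P(|\theta|^2)$. Since $\Sigma^{-1}\preceq(1+o(1))I+tvv^\top$, the statistic $|z|^2+p^{3/8}(w^\top z)^2$ attains (3.1).

## 5 Conclusion and future study

For bounded normal models closed under linear shrinkage, and with $O(p)$ observations, testing the mean with the known-covariance Bahadur exponent is equivalent to estimating $\Sigma$ consistently from below. Whenever some test is efficient, the Hotelling-type statistic given by (3.2) is efficient at all small distances, with a possibly larger sample that is still $O(p)$. This gives a precise form to the principle proposed in [18]. Sparse models with $\sqrt p\le k=o(p)$ show that consistency in normalized Stein loss is not enough.

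The necessity argument proves existence and does not give a fast algorithm. It remains open whether the constant factor in the sample size can be removed. Remarks 2 and 3 show that models without A3, and the purely local criterion, require conditions different from (b).
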